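# When does symmetrization improve the Gibbs sampler empirical estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the target of a Gibbs sampler has symmetries, should the empirical estimator be averaged over them? For two-step samplers, Greenwood, McKeague and Wefelmeyer showed that equal weights are optimal. We determine how far this extends, for finite symmetry groups and deterministic sweeps with a spectral gap. With $d$ steps, symmetrization multiplies the asymptotic variance of the average over all updates by at most $\frac14(\sin\frac\pi d+\csc\frac\pi d)^2$. This constant is sharp for every even $d$. For nearest neighbor fields on a connected graph, equal weights are optimal for all invariant fields and all functions of one site if and only if each symmetry preserves or reverses the circulation of the sweep around cycles. The criterion also holds for nearest neighbor functions when the updates are suitably weighted. We list the sweeps of the even square torus that meet it, and show that equal weights can fail in the Ising model.

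## 1 Introduction

Let $\pi$ be a distribution on $V^S$, where $S=\{1,\dots,d\}$ and $d\ge2$. To estimate $\pi f$, run the Gibbs sampler that visits the sites in the order $1,\dots,d$. Write $X^i=X^{i.0}$ for the configuration after $i$ sweeps, and $X^{i.j}$ for the configuration $j$ updates later. The natural estimators are

$$E_n^jf=\frac1n\sum_{i=0}^{n-1}f(X^{i.j}),\qquad G_n^df=\frac1d\sum_{j=0}^{d-1}E_n^jf .$$

If $\pi$ is invariant under a finite group of transformations $T_g$, $g\in\Gamma$, then $f$ may be replaced by any combination $\sum c_g\,f\circ T_g$. Throughout, the weights of a *combination* are real and sum to one. The obvious choice is the symmetrization

$$\bar f=\frac1{|\Gamma|}\sum_{g\in\Gamma}f\circ T_g .$$

For independent samples this choice is best; see Brillinger (1963). Greenwood, McKeague and Wefelmeyer (1996) proved the same for two-step Gibbs samplers and groups generated by two commuting transformations, each of which keeps or exchanges the two components. Their application is to translations of a nearest neighbor field under the checkerboard sweep.

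In general, however, a symmetry of $\pi$ is not a symmetry of the sweep. Symmetrization is a conditional expectation, and conditioning can increase the variance of a Markov chain average (Geyer, 1995). Berg, Zhu and Clayton (2019) show that conditioning with the next Gibbs kernel is safe. Choi and Wang (2025) and Choi, Lim and Wang (2025) obtain variance inequalities by averaging the kernel over a group, which changes the sampler. To our knowledge, neither the cost of symmetrizing the output of a given sweep nor the class of sweeps for which it is safe has been determined.

The cost is governed by

$$C_d=\frac14\Big(\sin\frac\pi d+\csc\frac\pi d\Big)^2=\frac{d^2}{4\pi^2}+O(1).$$

Thus $C_2=1$, $C_4=9/8$ and $C_6=25/16$. For samplers with a spectral gap, and symmetries that permute sites and relabel their values, no combination of the $G_n^df\circ T_g$ beats the average by a factor larger than $C_d$. For even $d$, Gaussian fields with a single involution come arbitrarily close to this factor. For odd $d\ge5$ we only locate the worst case between $C_{d-1}$ and $C_d$.

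Safety is governed by a combinatorial invariant. Direct each edge of the neighborhood graph from the site visited earlier to the site visited later. The *circulation* around a cycle is the number of forward edges minus the number of backward edges. On a connected graph, equal weights are optimal for all invariant nearest neighbor fields and all functions of one site exactly when every symmetry preserves all circulations or reverses them all. The checkerboard has zero circulation, so it meets this condition for every group. On the torus, the raster sweep meets it for translations but not for quarter turns. The sweep that takes rows in alternating directions fails already for translations.

Circulations classify orientations up to the conversion of sources into sinks (Pretzel, 1986). They underlie the consistent orderings of Young (1954) and the equivalence of update orders in Macauley and Mortveit (2009). Reordering of commuting Gibbs updates is also used by Greenwood, McKeague and Wefelmeyer (1999). Our sufficiency proof builds on these ideas. Necessity and sharpness both come from a family of Gaussian fields whose asymptotic variances measure the circulation.

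Section 2 proves the upper bound, Theorem 1. Section 3 constructs the Gaussian fields and proves sharpness, Theorem 2. The criterion is Theorem 3 in Section 4. Section 5 treats the square lattice and the Ising model.

## 2 Gibbs samplers and invariance

Let $V$ be a standard Borel space. All functions are in $L^2(\pi)$. For an estimator $U_n$ based on the stationary chain, put $\sigma^2(U_n)=\lim n\operatorname{var}U_n$.

The update at $s$ acts as the conditional expectation $P_s$ given the other sites. Set

$$D_s=I-P_s,\qquad Q=P_1\cdots P_d,\qquad L=\sum_sD_s,\qquad \mathcal E(u)=\langle u,Lu\rangle .$$

**We assume throughout that $\|Q\|<1$ on centered functions.** This holds if $V$ is finite and $\pi$ is positive. It also holds if $\pi$ is a nondegenerate Gaussian law, since $(X^0,X^1)$ is then nondegenerate Gaussian and has maximal correlation below one.

Telescoping gives $\|u-Qu\|\le\sum_s\|D_su\|$ and

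$$\|D_su\|^2\le\|u-P_s\cdots P_du\|^2\le d\,(\|u\|^2-\|Qu\|^2).$$

So the assumption is equivalent to invertibility of $L$ on centered functions, and does not depend on the sweep; compare Chlebicka, Łatuszyński and Miasojedow (2025). It makes all our asymptotic variances continuous quadratic forms on $L^2(\pi)$.

A finite group $\Gamma$ acts on $S$, and acts on $V^S$ by transformations

$$(T_gx)_{gs}=\rho_{g,s}(x_s)$$

that preserve $\pi$. Here the $\rho_{g,s}$ are bimeasurable bijections of $V$. For $d=2$ these are the parallel and transverse transformations of Greenwood et al. (1996). We speak of *pure site permutations* if every $\rho_{g,s}$ is the identity.

All combinations of the $f\circ T_g$ have the same symmetrization. Hence equal weights are optimal for every $f$ exactly when symmetrization never increases the variance.

The first lemma is the usual martingale approximation. Let $Y^{id+j}=X^{i.j}$, and read indices of functions and operators modulo $d$.

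**Lemma 1** *Let $f_0,\dots,f_{d-1}$ be centered. Let $u_j$ be the centered solution of $u_j=f_j+P_{j+1}u_{j+1}$, and put $m_j=D_ju_j$. Then $\sum m_j=\sum f_j$, the $m_k(Y^k)$ are martingale differences, and*

$$n\sum_jE_n^jf_j=\sum_{k=1}^{nd}m_k(Y^k)+u_0(Y^0)-u_0(Y^{nd}).$$

**Proof** The solution exists and is unique because $\|Q\|<1$. Summing the equations gives $\sum m_j=\sum f_j$. Since $P_ku_k$ does not depend on the site being updated,

$$m_k(Y^k)=u_k(Y^k)-P_ku_k(Y^{k-1}).$$

This is a martingale difference. Sum over $k$. □

For centered $f$ define

$$B(f)=\langle f,L^{-1}f\rangle=\sup_u\frac{\langle f,u\rangle^2}{\mathcal E(u)}.$$

This is the information bound of Greenwood, McKeague and Wefelmeyer (1998), taken per sweep. We use it because it does not depend on the order of the sites. The next lemma compares it with the variance. Comparisons of the same order for spectral gaps are in Gaitonde and Mossel (2024).

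**Lemma 2** *For centered $f$, we have $B(f)\le\sigma^2(G_n^df)\le\csc^2(\pi/d)\,B(f)$.*

**Proof** Apply Lemma 1 with $f_j=f/d$, so that $\sigma^2=\sum\|m_j\|^2$. The first inequality follows from

$$\langle f,u\rangle=\sum_j\langle m_j,D_ju\rangle\le\sigma\,\mathcal E(u)^{1/2}.$$

For the second, let $p$ be the mean of the functions $P_ju_j$, and put $q_j=P_ju_j-p$. Then $\sum q_j=0$ and $m_j=f/d+q_{j+1}-q_j$. The smallest positive eigenvalue of the Laplacian of a $d$-cycle is $4\sin^2(\pi/d)$. Therefore

$$\sigma^2=\frac{\|f\|^2}d+\sum_j\|q_{j+1}-q_j\|^2\ge\sin^2\frac\pi d\,\Big(\frac{\|f\|^2}d+4\sum_j\|q_j\|^2\Big).$$

Take $v=f/d+2p$. Since $D_jP_j=0$, we have $D_jv=D_j(f/d-2q_j)$. It follows that

$$\mathcal E(v)\le\sum_j\|f/d-2q_j\|^2\le\csc^2(\pi/d)\,\sigma^2$$

and

$$\langle f,v\rangle=\sum_j\langle f/d+q_{j+1}-q_j,\ f/d-2q_j\rangle=\sigma^2 .$$

Now use $\langle f,v\rangle^2\le B(f)\mathcal E(v)$. □

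We combine this with the Kantorovich inequality, as Watson (1955) did for the efficiency of least squares.

**Theorem 1** *Let $\|Q\|<1$, and let $\pi$ be invariant under a finite group as above. Then, for every $f\in L^2(\pi)$,*

$$\sigma^2(G_n^d\bar f)\le C_d\,\sigma^2(G_n^df).$$

**Proof** We may assume that $f$ is centered and $\bar f\ne0$. Use the inner product $[u,v]=\langle u,L^{-1}v\rangle$ on centered functions. Since $P_s(u\circ T_g)=(P_{gs}u)\circ T_g$, the group commutes with $L$. Symmetrization is thus an orthogonal projection for $[\cdot,\cdot]$.

By Lemma 2, $\sigma^2(G_n^du)=[u,Au]$ for a self-adjoint $A$ with spectrum in $[1,\kappa]$, where $\kappa=\csc^2(\pi/d)$. The Cauchy–Schwarz inequality gives

$$[\bar f,\bar f]^2=[f,\bar f]^2\le[f,Af]\,[\bar f,A^{-1}\bar f].$$

From $A+\kappa A^{-1}\le(1+\kappa)I$ and the inequality of arithmetic and geometric means,

$$[\bar f,A\bar f]\,[\bar f,A^{-1}\bar f]\le\frac{(1+\kappa)^2}{4\kappa}\,[\bar f,\bar f]^2 .$$

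The constant is $C_d$, and the two displays give the result. □

## 3 Gaussian fields and circulation

Let $S$ carry a connected graph, on which $\Gamma$ acts by automorphisms. We call $\pi$ a *nearest neighbor field* if the conditional law at each site depends only on the neighboring values. On the complete graph this is no restriction.

A *flow* is a real antisymmetric matrix $\theta$ that vanishes off the edges and has zero row sums. The flow $g\theta$ is defined by $(g\theta)_{gs,gt}=\theta_{st}$. Write $s\prec t$ if the sweep visits $s$ before $t$. The *circulation* of the sweep is the linear functional on flows

$$\nu(\theta)=\sum_{s\prec t}\theta_{st}.$$

For the unit flow around a cycle, it counts forward minus backward edges.

Call a Hermitian matrix $J$ *admissible* if it is positive semidefinite, its kernel is spanned by the constant vector $\mathbf 1$, and $J_{st}=0$ for distinct sites that are not neighbors. Then $\operatorname{Im}J$ is a flow. For $\delta>0$ put $J_\delta=J+\delta I$. Let $\pi_{J,\delta}$ be the nearest neighbor field on $\mathbb C^S$ with density proportional to $\exp(-z^*J_\delta z)$.

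**Lemma 3** *Let $J$ be admissible, and let $f(z)=|z_a|^2$ for a site $a$. For the Gibbs sampler of $\pi_{J,\delta}$,*

$$\lim_{\delta\downarrow0}\,(\delta d)^3\,\sigma^2(E_n^0f)=\frac{(\operatorname{tr}J)^2+4\,\nu(\operatorname{Im}J)^2}{2\operatorname{tr}J}.$$

**Proof** Let $M_\delta$ be the lower triangular part of $J_\delta$, diagonal included. The sampler is a Gaussian autoregression with the Gauss–Seidel matrix $R_\delta=I-M_\delta^{-1}J_\delta$; see Roberts and Sahu (1997). Its law is invariant under multiplication by unit complex numbers, so

$$\operatorname{cov}\big(f(X^0),f(X^n)\big)=|c_n|^2,\qquad c_n=(R_\delta^nJ_\delta^{-1})_{aa}. \tag{3.1}$$

We first locate the spectrum of $R_0$, by the argument of Keller (1965). Let $W$ be the diagonal of $J$, which is positive. From $M_0+M_0^*=J+W$ we get

$$J-R_0^*JR_0=(I-R_0)^*W(I-R_0).$$

If $R_0v=\lambda v$ with $v\ne0$ and $\lambda\ne1$, then

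$$(1-|\lambda|^2)\,v^*Jv=|1-\lambda|^2\,v^*Wv>0,$$

so $|\lambda|<1$. The eigenspace for $\lambda=1$ is spanned by $\mathbf 1$, and $\mathbf 1^*M_0$ is a left eigenvector. Their product is

$$\mu=\mathbf 1^*M_0\mathbf 1=\tfrac12\operatorname{tr}J-i\,\nu(\operatorname{Im}J)\ne0 .$$

Hence this eigenvalue is algebraically simple.

For small $\delta$, therefore, $R_\delta$ has a simple eigenvalue $\lambda_\delta\to1$, with eigenvector $v_\delta\to\mathbf 1$ and spectral projection $\Pi_\delta\to\Pi_0$. Also $R_\delta^n=\lambda_\delta^n\Pi_\delta+O(r^n)$ uniformly in small $\delta$, for some $r<1$. Multiplying $(1-\lambda_\delta)M_\delta v_\delta=J_\delta v_\delta$ by $\mathbf 1^*$ gives

$$1-\lambda_\delta\sim\delta d/\mu,\qquad 1-|\lambda_\delta|^2\sim2\delta d\operatorname{Re}(1/\mu).$$

Since $\delta J_\delta^{-1}\to\mathbf 1\mathbf 1^*/d$ and $\Pi_0\mathbf 1=\mathbf 1$, we have $\delta c_n=\gamma_\delta\lambda_\delta^n+O(r^n)$ with $\gamma_\delta\to1/d$. Summing (3.1) over all lags,

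$$\delta^2\sigma^2(E_n^0f)=\frac{2|\gamma_\delta|^2}{1-|\lambda_\delta|^2}+O(1).$$

The required limit is thus $|\mu|^2/\operatorname{Re}\mu$. □

To obtain an invariant field, we superpose independent copies of this one.

**Proposition 1** *Let $J$ be admissible, $\theta=\operatorname{Im}J$ and $v_g=(\operatorname{tr}J)^2+4\nu(g\theta)^2$. There are invariant Gaussian nearest neighbor fields, and bounded functions $f$ of one site, for which the ratio of $\sigma^2(E_n^0\bar f)$ to the variance of the best combination of the $E_n^0f\circ T_g$ is arbitrarily close to*

$$\frac1{|\Gamma|^2}\sum_gv_g\sum_g\frac1{v_g}. \tag{3.2}$$

*If $\Gamma$ acts freely on $S$, the $T_g$ can be taken to be pure site permutations.*

**Proof** Take $V=\mathbb C^\Gamma$, so that a configuration consists of layers $x^h\in\mathbb C^S$, $h\in\Gamma$. Make the layers independent, with $(x^h_{hs})_{s\in S}$ distributed as $\pi_{J,\delta}$. This field is invariant under

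$$(T_gx)^{gh}_{gs}=x^h_s .$$

Let $f(x)=|x^e_a|^2$, where $e$ is the identity. Then $f(T_{h^{-1}}x)=|x^h_{ha}|^2$.

The layers evolve as independent Gibbs samplers, and the precision matrix of layer $h$ has imaginary part $h\theta$. So the estimators $E_n^0f\circ T_{h^{-1}}$ are independent. By Lemma 3 their asymptotic variances $\sigma_h^2$ become proportional to $v_h$ as $\delta\downarrow0$. The average has variance $|\Gamma|^{-2}\sum\sigma_h^2$, and the best combination has variance $(\sum\sigma_h^{-2})^{-1}$. This gives (3.2). For fixed $\delta$, truncating $f$ at a high level changes the variances arbitrarily little.

Suppose the action is free. Choose a representative in each orbit, and let $g_s$ be the unique element taking the representative to $s$. Then $g_{gs}=gg_s$. In the coordinates $\tilde x_s^k=x_s^{g_sk}$, each $T_g$ only permutes sites. □

Let $\Lambda_d$ be the supremum of $\sigma^2(G_n^d\bar f)/\sigma^2(G_n^df)$ over all state spaces, targets, groups and nonconstant functions allowed in Theorem 1.

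**Theorem 2** *For even $d$, we have $\Lambda_d=C_d$. The supremum is approached by Gaussian fields, a group of order two, and sums of bounded functions of one site. If $4$ divides $d$, it is also approached with a cyclic group of four pure site permutations. For odd $d$, we have $C_{d-1}\le\Lambda_d\le C_d$, and $\Lambda_3=1$.*

**Proof** For sums of functions of one site, the $E_n^jf$ differ only by boundary terms of order $1/n$. Hence Proposition 1 applies to $G_n^d$. Let $d=2\ell$, use the complete graph, and put

$$J_{st}=e^{2\pi i(t-s)/d}+\varepsilon\,(d\,1_{\{s=t\}}-1),\qquad\varepsilon>0 .$$

Both summands are positive semidefinite and annihilate $\mathbf 1$. The second is definite on $\mathbf 1^\perp$, so $J$ is admissible. (The first is conjugate, by a diagonal unitary matrix, to the all-ones matrix that underlies the slow examples for cyclic coordinate descent of Sun and Ye, 2021.)

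Here $\theta_{st}=\sin(2\pi(t-s)/d)$, and $\operatorname{tr}J\to d$ as $\varepsilon\downarrow0$. Moreover

$$\nu(\theta)=\sum_{r=1}^{d-1}(d-r)\sin\frac{2\pi r}d=\frac d2\cot\frac\pi d .$$

Let $g$ fix $1,\dots,\ell$ and reverse $\ell+1,\dots,d$. Then $\nu(g\theta)$ is the circulation of $\theta$ for the sweep

$$1,\dots,\ell,\ d,d-1,\dots,\ell+1 .$$

The contributions from within the two halves cancel, because $\theta_{st}$ is an odd function of $t-s$. What remains is the total flow from one half to the other, which is zero. Thus $\nu(g\theta)=0$, and $v_e/v_g\to\csc^2(\pi/d)$. So (3.2) tends to $C_d$.

If $4$ divides $d$, take instead $g(j)=j+\ell$ for $j\le\ell$ and $g(j)=d+1-j$ for $j>\ell$. Then $g^2$ is the reflection $j\mapsto\ell+1-j$ modulo $d$, which has no fixed point. Hence $g$ generates a free action of order four. We have $g^2\theta=-\theta$, and $\nu(g\theta)=0$ by the same cancellation. Again (3.2) tends to $C_d$.

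For odd $d$, add an independent site, fixed by the group, to the example with $d-1$ sites. Finally, $\sigma(G_n^df)$ is unchanged by a cyclic shift or a reversal of the sweep. For $d=3$ these operations produce all orders. So all $G_n^3f\circ T_g$ have the same variance, and the triangle inequality gives $\Lambda_3=1$. □

## 4 Nearest neighbor fields and invariance

We now fix the connected graph and the sweep. A *nearest neighbor function* is a sum over edges, $f(x)=\sum f_{st}(x_s,x_t)$, with square integrable terms. For such functions the weighting of the updates matters, so we first choose one.

For neighbors $s,t$, put $\omega_{st}=1$ if $s\prec t$ and $\omega_{st}=-1$ otherwise. For $\phi\in\mathbb R^S$ put $(\nabla\phi)_{st}=\phi_t-\phi_s$. Among antisymmetric edge functions, flows and gradients are orthogonal complements. So there is a $\phi$, unique up to a constant, for which

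$$\omega^\circ=\omega-2\nabla\phi$$

is a flow. This flow represents the functional $\nu$, and so depends linearly on $\nu$ alone. With the sites numbered in sweep order, define the *balanced estimator*

$$H_nf=E_n^0f+\sum_{j=1}^{d-1}(\phi_{j+1}-\phi_j)(E_n^jf-E_n^0f).$$

Its weights do not involve $\pi$. On the complete graph $\phi_j=j/d$, and $H_n=G_n^d$. For the checkerboard, $\phi$ is half the indicator of the odd sites, and $H_n$ is the estimator $G_n$ of Greenwood et al. (1996).

Along an edge with $s\prec t$, the sampler produces two kinds of pairs. Let $A^t_{st}$ be the average of $f_{st}(X_s^i,X_t^i)$, and $A^s_{st}$ the average of $f_{st}(X_s^{i+1},X_t^i)$, over $0\le i<n$. The superscript names the endpoint updated more recently. For an antisymmetric edge function $\alpha$, put

$$E_n[\alpha]f=\sum_{\{s,t\}}\Big(\frac{1+\alpha_{st}}2A^t_{st}+\frac{1-\alpha_{st}}2A^s_{st}\Big).$$

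Up to boundary terms, $E_n^j=E_n[\omega+2\nabla1_{\{1,\dots,j\}}]$, and therefore $H_n=E_n[\omega^\circ]$.

**Lemma 4** *Let $\pi$ be a nearest neighbor field. Two sweeps with the same circulation give the same asymptotic covariances for all averages $A^s_{st},A^t_{st}$ of edge functions. For sweeps with opposite circulations the same holds after exchanging $A^s_{st}$ and $A^t_{st}$ on every edge. In both cases $\sigma^2(H_nf)$ agrees for every nearest neighbor function $f$.*

**Proof** Two operations preserve the covariances.

The first is to exchange consecutive sites that are not neighbors. Their updates commute, so $Q$ and $\omega$ are unchanged. Any two sweeps with the same $\omega$ are connected by such exchanges.

The second is to move the first site $s$ to the end. This replaces $X^i$ by $X^{i.1}$, and $\omega$ by $\omega+2\nabla1_{\{s\}}$. It changes the averages only by boundary terms.

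Now let $\omega$ and $\omega'$ have the same circulation. We connect them as in Pretzel (1986). Their difference is orthogonal to all flows, so $\omega'=\omega+2\nabla k$, where $k$ can be taken nonnegative and integer valued.

If $k\ne0$, let $s$ be the earliest site at which $k$ is maximal. For a neighbor $t$ with $k_t<k_s$, the relation $\omega'_{st}=\omega_{st}+2(k_t-k_s)$ forces $\omega_{st}=1$. So $s$ precedes all its neighbors. Bring $s$ to the front by the first operation, and to the end by the second. This replaces $k$ by $k-1_{\{s\}}$. After finitely many steps $k=0$.

The reversed stationary chain $(X^{-i})$ has kernel $Q^*=P_d\cdots P_1$. It is thus the sampler for the reversed sweep, whose circulation is $-\nu$. Time reversal exchanges the two averages on each edge, which gives the second assertion. This exchange turns $E_n[\alpha]$ into $E_n[-\alpha]$, and the reversed sweep has balanced estimator $E_n[-\omega^\circ]$. The last assertion follows. □

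**Theorem 3** *Fix a connected graph, a sweep, and a finite group $\Gamma$ acting by automorphisms. Consider the nearest neighbor fields with $\|Q\|<1$, on any state space, that are invariant under transformations $T_g$ as in Section 2. The following are equivalent.*

*(a) For each $g$, either $\nu\circ g=\nu$ or $\nu\circ g=-\nu$.*

*(b) For every such field and every nearest neighbor function $f$, the average is a best combination of the $H_nf\circ T_g$.*

*(c) For every such field and every bounded function $f$ of one site, the average is a best combination of the $E_n^0f\circ T_g$.*

*If (a) fails, then (c) fails for a Gaussian field, with pure site permutations if $\Gamma$ acts freely. If $\nu=0$, then in (b) the estimator $H_n\bar f$ is best among all combinations of the $E_n^jf\circ T_g$, $0\le j<d$, $g\in\Gamma$.*

**Proof** Assume (a). The chain $(T_gX^i)$ is the stationary Gibbs sampler of $\pi$ for the sweep $g(1),\dots,g(d)$, which has circulation $\pm\nu$. Its balanced estimator of $\pi f$ is $H_n(f\circ T_g)$. By Lemma 4,

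$$\sigma\big(H_n(f\circ T_g)\big)=\sigma(H_nf).$$

The triangle inequality gives $\sigma(H_n\bar f)\le\sigma(H_nf)$. Apply this to each combination of the $f\circ T_g$ to obtain (b).

Statement (c) is a special case of (b), since $H_nf$ and $E_n^0f$ differ by boundary terms when $f$ depends on one site.

Suppose (a) fails for $g$. A vector space is not the union of two proper subspaces, so some flow $\theta$ has $|\nu(g\theta)|\ne|\nu(\theta)|$. Let $J$ be the graph Laplacian plus $i\varepsilon\theta$. It is Hermitian and annihilates $\mathbf 1$. Since the graph is connected, it is admissible for small $\varepsilon>0$. The numbers $v_h$ of Proposition 1 are not all equal, so (3.2) exceeds one and (c) fails.

Finally let $\nu=0$, so that $H_n=E_n[0]$. Up to boundary terms, a combination of the $E_n^jf\circ T_g$ has the form $H_nf'+Z_n$. Here $f'$ is a combination of the $f\circ T_g$, and $Z_n$ is a sum of differences $A^t_{st}-A^s_{st}$ of averages of edge functions. Because $\nu=-\nu$, Lemma 4 shows that exchanging the two averages on every edge preserves covariances. The exchange fixes $H_nf'$ and negates $Z_n$. So these two are asymptotically uncorrelated, and (b) completes the proof. □

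**Remark** Take the checkerboard and the trivial group in the last assertion. Then no combination of the $E_n^jf$ improves on $G_nf$ for a nearest neighbor function. Greenwood et al. (1996, Section 5) anticipated this for the simple averages in their simulations.

**Remark** Lemmas 3 and 4 also show that circulation up to sign is a complete invariant. Two sweeps give the same asymptotic variance for all nearest neighbor fields and all functions of one site if and only if $\nu'=\pm\nu$. For the converse direction, use the matrix $J$ from the last proof.

**Remark** For sums $f$ of functions of one site, a large loss requires a large maximum degree $\Delta$. We claim that

$$\sigma^2(E_n^0\bar f)\le(\Delta+1)^2\,\sigma^2(E_n^0f).$$

Let $f$ be centered and $u=(I-Q)^{-1}f$, so that

$$\sigma^2=\|u\|^2-\|Qu\|^2=\|f\|^2+2\langle f,Qu\rangle .$$

Each $D_s$ commutes with all but $\Delta$ of the others. Lemma 2 of Anshu, Arad and Vidick (2016) then gives $\mathcal E(Qu)\le\Delta^2(\|u\|^2-\|Qu\|^2)$.

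For distinct sites that are not neighbors, $D_sf$ and $D_tf$ are orthogonal. A coloring with $\Delta+1$ colors and Bessel's inequality give $\mathcal E(f)\le(\Delta+1)\|f\|^2$, and hence $\|f\|^2\le(\Delta+1)B(f)$. Thus

$$\sigma^2\le(\Delta+1)B(f)+2\Delta\,\sigma B(f)^{1/2},$$

which implies $\sigma^2\le(2\Delta+1)^2B(f)$. The proof of Theorem 1, on the closure of this class of functions and with $\kappa=(2\Delta+1)^2$, gives the claim. By Theorem 2 the order $\Delta^2$ cannot be reduced.

## 5 The square lattice

Let $S$ be the $k_1\times k_2$ torus, with even sides at least four. Its flows are spanned by the unit flows around the elementary squares, or *plaquettes*, together with one row and one column. A sweep has no directed cycle. So a plaquette has circulation $0$ or $\pm2$, and a row has circulation at most $k_1-2$ in absolute value.

Call a sweep *flat* if every plaquette has circulation zero. The checkerboard is flat, with $\nu=0$. The raster sweep takes the rows in turn, each from left to right. It is flat, with row and column circulations $k_1-2$ and $k_2-2$.

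The *four-color sweep* visits the residue classes modulo two in the order $(0,0),(1,0),(1,1),(0,1)$. Its circulation $\nu_4$ vanishes on rows and columns. On plaquettes it takes the values $2$ and $-2$ in a checkerboard pattern.

**Theorem 4** *On a torus with even sides at least four, the translation group satisfies the conditions of Theorem 3 if and only if the sweep is flat or has circulation $\pm\nu_4$. If $k_1=k_2$, the group generated by translations, reflections in the axes and quarter turns satisfies them if and only if the circulation is $0$ or $\pm\nu_4$.*

**Proof** A translation changes any flow by a linear combination of plaquettes. It therefore preserves the circulation of a flat sweep. Each symmetry listed in the theorem preserves or reverses $\nu_4$, by the description of $\nu_4$ above. This proves sufficiency.

Suppose (a) holds for translations and the sweep is not flat. Then $\nu\circ g=\chi(g)\nu$ for a character $\chi$ with values $\pm1$, and every plaquette has circulation $\pm2$.

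If $\chi(1,0)=1$, the plaquettes in a horizontal strip have total circulation $\pm2k_1$. This total is the difference of two row circulations, which is impossible. Hence $\chi(1,0)=-1$, and likewise $\chi(0,1)=-1$. So the plaquette circulations alternate. Each row and each column is fixed by a translation that reverses $\nu$, and so has circulation zero. Thus $\nu=\pm\nu_4$.

For the larger group it remains to consider a flat sweep, with row and column circulations $(\nu_1,\nu_2)$. A quarter turn changes this pair to $(\nu_2,-\nu_1)$. That equals $\pm(\nu_1,\nu_2)$ only if both vanish. □

Translations act freely. So every sweep excluded by the first part has a counterexample that is spatially homogeneous in the ordinary sense. This includes the sweep that takes rows in alternating directions, which is not flat and has nonzero row circulation. Our counterexamples for the larger group also permute the components of the value at a site.

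**Ising model** Equal weights can fail with binary spins as well. Let the sides of the torus be at least six, and let

$$\pi(y)\propto\exp\Big(\beta\sum_{\{s,t\}}y_sy_t+\eta\sum_sy_s\Big),\qquad y_s=\pm1,$$

with fixed $\eta\ne0$. Every $U_s=E_n^0y_s$ estimates the mean spin. Let $N_s$ be the number of plaquettes containing $s$ that have circulation zero.

**Proposition 2** *If $N_s$ is not constant in $s$, then for all but finitely many $\beta$ the spatial average is not a best combination of the $U_s$.*

The hypothesis holds, for example, for a raster sweep in which a single row is taken backwards.

**Proof** The average is best exactly when the asymptotic covariance matrix $\Sigma$ of the $U_s$ has equal row sums. The entries of $\Sigma$ are rational functions of $e^{2\beta}$. It therefore suffices to show that the row sums differ for all small $\beta>0$.

Put $m=\tanh\eta$ and $\xi_t=y_t-m$. Expanding $P_sy_s=\tanh(\eta+\beta\sum_{t\sim s}y_t)$ gives

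$$P_sy_s=a+b\sum_{t\sim s}y_t+r_s,\qquad r_s=-2m(1-m^2)\beta^2\sum_{\{t,t'\}}\xi_t\xi_{t'}+O(\beta^3).$$

Here $a$ and $b$ do not depend on $s$, and the last sum is over the six pairs of neighbors of $s$. Averaging over the updates at $s$, we get, up to boundary terms,

$$U_s-b\sum_{t\sim s}U_t=a+E_n^sD_sy_s+E_n^sr_s. \tag{5.1}$$

For any function $\psi$ and any $j$, let $m_k$ be the functions that Lemma 1 associates with $E_n^j(\psi-\pi\psi)$. Since $D_ky_t=0$ for $k\ne t$, the asymptotic covariance of $E_n^j\psi$ with $E_n^tD_ty_t$ is

$$\langle m_t,D_ty_t\rangle=\sum_k\langle m_k,y_t\rangle=\operatorname{cov}_\pi(\psi,y_t).$$

So the covariance matrix of the right side of (5.1) is a translation invariant matrix plus the covariance matrix $K$ of the $E_n^sr_s$. If $\Sigma$ has equal row sums, then so does $K$.

At $\beta=0$ all the $X_s^i$ are independent. Products of two centered spins at distinct sites are then uncorrelated unless they involve the same sites and times. The update at $s$ sees the spins at $t$ and $t'$ with time lag $(\omega_{st}-\omega_{st'})/2$. Another site $s'$ has the same two neighbors only if $s,t,s',t'$ form a plaquette. It sees the same lag exactly when

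$$\omega_{st}+\omega_{ts'}+\omega_{s't'}+\omega_{t's}=0 .$$

Asymptotic covariances are continuous in $\beta$, so

$$\lim_{\beta\downarrow0}\beta^{-4}\sum_{s'}K_{ss'}=4m^2(1-m^2)^4\,(6+N_s).$$

This is not constant in $s$. □

## References

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93, 205142.

Berg, S., Zhu, J. and Clayton, M. K. (2019). Control variates and Rao-Blackwellization for deterministic sweep Markov chains. arXiv:1912.06926.

Brillinger, D. R. (1963). A note on re-use of samples. *Ann. Math. Statist.* 34, 341–343.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Probab.* 35. arXiv:2304.02109.

Choi, M. C. H., Lim, R. J. Y. and Wang, Y. (2025). Group-averaged Markov chains II: tuning of group action in finite state space. arXiv:2512.13067.

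Choi, M. C. H. and Wang, Y. (2025). Group-averaged Markov chains: mixing improvement. arXiv:2509.02996.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

Geyer, C. J. (1995). Conditioning in Markov chain Monte Carlo. *J. Comput. Graph. Statist.* 4, 148–154.

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1996). Outperforming the Gibbs sampler empirical estimator for nearest-neighbor random fields. *Ann. Statist.* 24, 1433–1456.

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* 26, 2128–2156.

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1999). Von Mises type statistics for single site updated local interaction random fields. *Statist. Sinica* 9, 699–712.

Keller, H. B. (1965). On the solution of singular and semidefinite linear systems by iteration. *SIAM J. Numer. Anal.* 2, 281–290.

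Macauley, M. and Mortveit, H. S. (2009). Cycle equivalence of graph dynamical systems. *Nonlinearity* 22, 421–436.

Pretzel, O. (1986). On reorienting graphs by pushing down maximal vertices. *Order* 3, 135–153.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. Ser. B* 59, 291–317.

Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185, 487–520.

Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika* 42, 327–341.

Young, D. (1954). Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 92–111.
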